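# Learning Bounded-Degree Multi-Axis Gaussian Copula Models from One Thresholded Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Multi-axis graphical models learn a gene network and a cell network from one data matrix. They are applied to counts by assuming a Gaussian copula and substituting rank correlations for covariances. The guarantees behind this substitution require independent samples, which a multi-axis model does not have.

**Results:** Consider a latent $p\times n$ Gaussian matrix with Kronecker-sum precision, of which we see only whether each entry exceeds an unknown gene threshold plus an unknown cell threshold. Assume bounded degrees, bounded thresholds and a well-conditioned precision matrix. Assume also that each network has linearly many edges whose weights are bounded away from zero. Once $\min(n,p)\ge C\log(n+p)$, we estimate every normalized parameter with error $O\big(\sqrt{\log(n+p)/\min(n,p)}\big)$. The running time is polynomial, with a large exponent. For the two networks taken together, this rate is optimal even if the latent matrix is observed. We also show that population rank correlations do not determine the gene network, and that the last assumption cannot be deleted.

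**Supplementary information:** All proofs are in the appendices.

**Keywords:** multi-axis models, Gaussian copula, Kronecker sum, count data, minimax rate

## 1 Introduction

A multi-axis model describes a genes $\times$ cells matrix by two conditional dependence networks. In the Kronecker-sum model of Kalaitzis et al. (2013), the precision matrix of all entries is

$$\Omega=A\otimes I_n+I_p\otimes B,$$

where $A$ encodes the gene graph $G$ and $B$ encodes the cell graph $H$. Andrew et al. (2024) fit such a model to more than a million cells. Their data are counts, so they follow Li et al. (2022) in treating the data as a monotone transformation of a Gaussian matrix. They estimate its second moments from ranks, using the nonparanormal skeptic and a variant of it.

With independent cells, this step is well understood. Rank methods attain the Gaussian rate for continuous margins (Liu et al., 2012; Xue and Zou, 2012) and for binary margins (Fan et al., 2017). Those arguments do not transfer to two axes. The latent variance of a gene, and its correlation with another gene, now change from cell to cell, so a rank correlation averages nonlinear functions of many different correlations. Moreover, standardizing the entries destroys the Kronecker-sum form.

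We ask whether the two networks can be learned from one such matrix, and at what cost. Two cases are of particular interest.

**Example 1.** Each gene is an unknown nondecreasing integer-valued function of its latent value. We retain only which counts are nonzero.

**Example 2.** Each gene is an unknown strictly increasing function of its latent value. We retain only which entries exceed the median of their gene.

We prove that in both cases the unknown margins cost only a constant factor in the joint estimation rate (Theorems 1 and 2, Corollary 1). This requires bounded degrees, a bounded condition number and bounded thresholds. It also requires each network to have linearly many edges of non-negligible weight. Under the same assumptions, two different gene graphs can produce identical population rank correlations on both axes (Theorem 3). A different estimator is therefore needed.

The central observation is a rigidity property. Thresholded data determine $\Omega$ only up to a separate rescaling of each of the $np$ variables. However, a gene edge and a cell edge span a rectangle of four entries, and only a common rescaling of its corners preserves the Kronecker-sum form. A stable version of this fact lets us recover the lost scales.

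The closest earlier guarantees concern other settings. Greenewald et al. (2019) treat Kronecker sums when the latent array itself is observed. Ning and Liu (2013) treat a Kronecker-*product* copula with independent replicate matrices. Dagan et al. (2021) estimate Ising models from one sample by pseudo-likelihood, which relies on a Markov property that thresholding destroys. Andrew et al. (2026) give an EM algorithm for Kronecker sums under multiplicative noise. We know of no earlier consistency theorem for the Kronecker-sum copula model from one matrix.

## 2 Materials and methods

### 2.1 Notation

Genes are indexed by $i,k\in[p]$ and cells by $j,l\in[n]$. A *site* $s=(i,j)$ is a position in the matrix. The graphs $G,H$ are the off-diagonal supports of $A,B$, and the weight of an edge is the absolute value of its entry. We put

$$N=n+p,\qquad m=\min(n,p),\qquad \varepsilon=\sqrt{(\log N)/m}.$$

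We write $|A|$ for the entrywise absolute value and $\bar\Phi$ for the standard normal upper tail. Positive constants $c,C$ depend only on the numbers $\Delta,\kappa,\lambda,\eta$ below. A subscript marks any further dependence.

### 2.2 Assumptions

**Assumption 1.** The data are $X_{ij}=f_i(Z_{ij}-\nu_j)$, where $Z$ is centered Gaussian with precision $\Omega$. The nondecreasing functions $f_i$ and the cell effects $\nu_j$ are unknown. The case $\nu=0$ is the gene-wise form of the copula assumption in Andrew et al. (2024).

**Assumption 2.** The graphs $G$ and $H$ have maximum degree at most $\Delta$.

**Assumption 3.** The eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$, as in Greenewald et al. (2019).

**Assumption 4.** A level $\ell_i$ is given for each gene, for instance zero. The set $\{z:f_i(z)>\ell_i\}$ is a half-line with unknown endpoint $\tau_i$, and $|\tau_i|,|\nu_j|\le\lambda$ for all $i,j$.

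**Assumption 5 (New).** Call an edge *strong* if its weight is at least $\eta$. Then $G$ has at least $\eta p$ strong edges, and $H$ has at least $\eta n$.

The remaining edges may be arbitrarily weak. We impose no condition on signs, incoherence or rank.

### 2.3 The model

We use only the binary matrix

$$Y_{ij}=\mathbf 1\{X_{ij}>\ell_i\}=\mathbf 1\{Z_{ij}>\tau_i+\nu_j\}\quad\text{almost surely}.$$

Its parameter is $\theta=(A,B,\tau,\nu)$. Three operations leave its law unchanged: moving a multiple of the identity from $A$ to $B$, moving a constant from $\tau$ to $\nu$, and rescaling $Z,\tau,\nu$ together. We remove them by the normalization

$$\operatorname{tr}A=p/2,\qquad \operatorname{tr}B=n/2,\qquad \textstyle\sum_j\nu_j=0.$$

Normalizing preserves both graphs and changes $\kappa,\lambda,\eta$ by factors bounded in terms of $\kappa$. We may therefore suppose that the normalized true parameter $\theta^*$ satisfies the assumptions. A star denotes evaluation at $\theta^*$.

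### 2.4 Theory

**Theorem 1.** *Suppose that Assumptions 1–5 hold with known $\Delta,\kappa,\lambda,\eta$, and that $m\ge C\log N$. There is an estimator, computed from $Y$ in time $N^C$, such that with probability at least $1-1/N$ every entry of $\hat\theta-\theta^*$ has absolute value at most*

$$C\sqrt{\frac{\log(n+p)}{\min(n,p)}}.$$

*In particular, if all normalized edge weights are at least $\alpha$ and $m\ge C'\alpha^{-2}\log N$, thresholding at $\alpha/2$ recovers both graphs exactly on this event.*

**Corollary 1.** *If every $f_i$ is strictly increasing, Assumption 4 may be replaced by $\max_j|\nu_j|\le\lambda$. Under the other hypotheses of Theorem 1, its conclusions for $A$ and $B$ hold for an estimator that uses only within-gene ranks.*

Seeing the latent matrix would not improve this rate.

**Theorem 2.** *Let $\Delta\ge2$, $\kappa\ge2$, $\eta\le1/8$ and $m\ge2$. Let $N$ be large and $0<\alpha\le\min(1/8,c\varepsilon)$. Consider the models satisfying Assumptions 1–5 with all edge weights at least $\alpha$. Even when $Z$ is observed, every graph estimator fails with probability at least $1/2$ on one of them. Every parameter estimator has an entrywise error of at least $\alpha/2$, with probability at least $1/2$, on one of them.*

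A rank correlation between two binary vectors is a function of their $2\times2$ contingency table. The next theorem therefore shows that the population inputs of the skeptic do not determine $G$.

**Theorem 3.** *For every $p$ divisible by 3 and every even $n$, there are two models with $X=Y$ that have different gene graphs but the same expected contingency table for every pair of rows and every pair of columns. Both satisfy Assumptions 1–5, with constants and a positive minimum edge weight that do not depend on $n,p$.*

Finally, some condition like Assumption 5 is unavoidable.

**Theorem 4.** *There are fixed $\Delta,\kappa,\lambda$ and $\alpha>0$ with the following property. For any $p\ge1$ and $n\ge3$, no estimator based on $Y$ recovers $H$ with probability above $1/2$ in every model satisfying Assumptions 1–4 with all edge weights at least $\alpha$.*

## 3 Algorithm

The algorithm builds a list of candidates, selects one near the truth, and then repeatedly halves its error by solving two convex programs.

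**Parameters.** For a direction $h=(A,B,\tau,\nu)$, let $|h|_\infty$ be its largest absolute entry, and put

$$|h|_2^2=\frac{\|A\|_F^2+\|\tau\|_2^2}{p}+\frac{\|B\|_F^2+\|\nu\|_2^2}{n}.$$

Let $\|h\|$ be the largest of the sums $|\tau_i|+\sum_k|A_{ik}|$ and $|\nu_j|+\sum_l|B_{jl}|$.

Let $\Theta$ be the convex set of normalized $\theta$ with $\|\theta\|\le(\Delta+1)\kappa+\lambda+1$ and with the spectrum of $\Omega_\theta$ in $[1/(2\kappa),2\kappa]$. Normalization gives $\|A^*\|_{\rm op},\|B^*\|_{\rm op}\le\kappa$. Hence $\Theta$ contains every normalized $\theta$ with $\|\theta-\theta^*\|\le1/(4\kappa)$.

The pruning map $T$ keeps an off-diagonal entry only if it is among the $\Delta$ largest off-diagonal entries, in absolute value, of both its row and its column. It then rounds all entries to multiples of $1/N$, and shifts the two diagonals and $\nu$ to restore normalization. Let $\mathcal G$ be the set of its outputs that lie in $\Theta$. These have $O(N)$ nonzero entries, all bounded multiples of $1/(2Nnp)$, so $\log|\mathcal G|\le CN\log N$.

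**Local quantities.** Given $\theta$, define

$$\Sigma=\Omega^{-1},\quad \sigma_s^2=\Sigma_{ss},\quad \omega_s=\Omega_{ss},\quad P_{st}=\mathbb E_\theta Y_sY_t,\quad \pi_s=P_{ss}.$$

Let $R$ be the correlation matrix of $Z$ and $K=R^{-1}$, so that $K_{st}=\sigma_s\Omega_{st}\sigma_t$. Put $F(\theta)=(K,\pi)$ and $\hat P_{st}=Y_sY_t$. For such arrays, $\langle\cdot,\cdot\rangle$ is the entrywise inner product divided by $np$, with norm $\|\cdot\|_{\rm av}$.

For $s\ne t$ we have $R_{st}=\rho(P_{ss},P_{tt},P_{st})$, where $\rho$ is Pearson's tetrachoric function. Given a pilot parameter $\vartheta$ and an array $Q$, define $\Xi_{ss}=0$ and

$$\Xi_{st}=\nabla\rho(P_{ss},P_{tt},P_{st})\cdot(Q_{ss}-P_{ss},\,Q_{tt}-P_{tt},\,Q_{st}-P_{st}),\qquad P=P_\vartheta.$$

Then put

$$M_\vartheta(Q)=\big(K_\vartheta-K_\vartheta\,\Xi\,K_\vartheta,\ (Q_{ss})_s\big).$$

This applies the de-biasing formula of Janková and van de Geer (2015) at each pair of sites.

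**Tests.** For an integer $d$, describe a pair of genes by

$$x_{ik}(\theta)=\Big(\tau_i,\ \tau_k,\ \big((A^a)_{ii},(A^a)_{kk},(A^a)_{ik}\big)_{0\le a\le d}\Big).$$

Define $y_{jl}(\theta)$ from $B,\nu$ in the same way. The seminorm $D_\vartheta(Q)$ is the largest of the numbers

$$\Big|\frac1p\sum_{i,k}\big((I+|A_\vartheta|)^3\big)_{ik}\ \phi\big(x_{ik}(\vartheta)\big)\ Q_{(i,j),(k,l)}\Big|$$

and their counterparts with the axes exchanged. Here $j,l$ range over all cells, and $\phi$ over monomials of degree at most $d$.

For $\theta,\theta'\in\mathcal G$, join two sites if they are adjacent in $\Omega_\theta$ or in $\Omega_{\theta'}$. Let $w_{\theta\theta'}$ equal $P_{\theta'}-P_\theta$ on pairs at distance at most 3, including the diagonal, and zero elsewhere.

> **Algorithm 1.** The constants $d,\delta_0,C_1,\zeta$ are fixed in Appendix E.
>
> 1. Compute the list $\mathcal L\subseteq\mathcal G$ of Appendix D with accuracy $\zeta$.
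> 2. Let $\vartheta$ minimize $D_\theta(\hat P-P_\theta)+\max_{\theta'\in\mathcal L}\langle w_{\theta\theta'},\hat P-P_\theta\rangle$ over $\theta\in\mathcal L$. Set $\delta=\delta_0$.
> 3. While $\delta\ge C_1\varepsilon$, let $F^{\rm lin},P^{\rm lin}$ be the first-order Taylor expansions at $\vartheta$. Optimize over normalized $\theta$ with $\|\theta-\vartheta\|\le\delta$:
>    - (a) Let $\tilde\theta$ minimize $\|M_\vartheta(\hat P)-F^{\rm lin}(\theta)\|_{\rm av}^2$.
>    - (b) Let $\bar\theta$ minimize $D_{T\tilde\theta}(\hat P-P^{\rm lin}_\theta)+|\theta-\tilde\theta|_2$.
>    - (c) Replace $\vartheta$ by $T\bar\theta$ and $\delta$ by $\delta/2$.
> 4. Return $\hat\theta=\vartheta$.

The convex programs are solved to additive accuracy $\varepsilon^2$. If a step is undefined, the algorithm returns an arbitrary value. Running time counts real arithmetic and evaluations of fixed smooth functions. Step 2 is a minimum-distance selection in the manner of Yatracos (1985).

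## 4 Discussion

Under Assumptions 1–5, one bit per entry of one matrix suffices to learn both networks at the joint Gaussian rate. This supports the copula model itself. Theorem 3 shows, however, that pooled rank correlations omit necessary information. Our tests retain it by weighting each gene according to its fitted neighborhood.

The result has limits. The constants and the exponent of the running time are large, and we report no implementation. When $n\gg p$, the rate is optimal for the cell network, but we do not claim optimality for the gene network alone. Hubs of growing degree and genes whose detection rate tends to zero are not covered. The large exponent comes only from the initial list, so a cheaper initialization is the natural next step.

## A Regularity and approximation

In the appendices, row and column sums always mean sums of absolute values.

**Lemma 1.** *The following hold on $\Theta$.*

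*(a) The numbers $\sigma_s,\omega_s$ and the eigenvalues of $R,K$ lie in $[c,C]$. The row sums of $K$ are at most $C$. Also $c\le\pi_s\le1-c$, and $|R_{st}|\le1-c$ for $s\ne t$.*

*(b) The first and second derivatives in any direction $h$ are at most $C\|h\|$ and $C\|h\|^2$ for each $P_{st}$, for $\Sigma$ and $R$ in operator norm, and for $K$ in maximum row sum.*

*(c) The function $\rho$ can be modified outside its relevant range to have bounded first and second derivatives on $\mathbb R^3$. For $s\neq t$, we have $c|R_{st}|\le|P_{st}-\pi_s\pi_t|\le C|R_{st}|$.*

*Proof.* Part (a) follows from the definition of $\Theta$. For (b), the matrix $\Omega_h$ has row sums at most $2\|h\|$, and the two derivatives of $\Sigma$ are $-\Sigma\Omega_h\Sigma$ and $2\Sigma\Omega_h\Sigma\Omega_h\Sigma$. The product and chain rules give the rest, since all scalar functions involved are smooth on the compact ranges in (a).

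For (c), consider the map from two standardized thresholds and a correlation to $(\pi_s,\pi_t,P_{st})$. The derivative of $P_{st}$ in the correlation is the bivariate normal density (Plackett, 1954), which lies in $[c,C]$ on our range. This gives the two-sided bound. The map is injective with a nonsingular triangular Jacobian, so it has a smooth inverse. Multiply that inverse by a smooth cutoff. ∎

We use this modified $\rho$ throughout. The next lemma approximates an inverse by a polynomial, as in Demko et al. (1984).

**Lemma 2.** *For every $\gamma>0$ there are $d$ and a polynomial $\Pi$ of degree at most $d$, both independent of $n,p$, such that*

$$E_\theta=(P_\theta)_{(i,j),(k,l)}-\Pi\big(x_{ik}(\theta),y_{jl}(\theta)\big)$$

*satisfies $|E_\theta|\le\gamma$ and $|E_\theta-E_{\theta'}|\le\gamma\|\theta-\theta'\|$ on $\Theta$, for all $i,j,k,l$.*

*Proof.* Put $\Sigma^{(v)}=(2\kappa)^{-1}\sum_{a=0}^v(I-\Omega/2\kappa)^a$. Since $\|I-\Omega/2\kappa\|_{\rm op}\le1-1/(4\kappa^2)$, this converges to $\Sigma$ in operator norm, uniformly on $\Theta$. The same holds for derivatives in directions with $\|h\|\le1$. Its entries are fixed bilinear forms in the numbers $(A^a)_{ik}$ and $(B^b)_{jl}$.

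For $s\ne t$, the probability $P_{st}$ is a fixed smooth function of $\Sigma_{ss},\Sigma_{tt},\Sigma_{st}$ and the two thresholds. Approximate this function in $C^1$ by a polynomial on a compact neighborhood of the relevant range, and substitute $\Sigma^{(v)}$ for large $v$. Treat $s=t$ likewise. Combine the two polynomials using $\mathbf 1\{s=t\}=(A^0)_{ik}(B^0)_{jl}$. Convexity of $\Theta$ turns the derivative bound into the Lipschitz bound. ∎

**Lemma 3.** *For any $\theta$, normalized or not,*

$$\|T\theta-\theta^*\|\le C(|\theta-\theta^*|_\infty+1/N),\qquad |T\theta-\theta^*|_2\le C(|\theta-\theta^*|_2+1/N).$$

*Proof.* Let $e_i=\max_k|A_{ik}-A^*_{ik}|$. Suppose a true edge $ik$ is not among the $\Delta$ largest entries of row $i$. Then one of those entries is a non-edge, so $|A_{ik}|\le e_i$ and $|A^*_{ik}|\le2e_i$. After deletion, each row of the error therefore has at most $2\Delta+1$ nonzero entries, and entry $ik$ is at most $2\max(e_i,e_k)$. The same holds for $B$. Rounding adds $C/N$, and recentering multiplies either norm by at most a constant. ∎

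## B Concentration

We use Theorem 1 of Chen et al. (2015) in the following form. Let $Z_{(1)},\dots,Z_{(r)}$ be centered jointly Gaussian vectors whose joint covariance is at most $q$ times its block diagonal in the positive semidefinite order. Then, for nonnegative measurable $g_a$,

$$\mathbb E\prod_a g_a(Z_{(a)})\le\prod_a\big(\mathbb E\,g_a(Z_{(a)})^q\big)^{1/q}.$$

By Assumption 3, this applies with $q=\kappa^2$ to any disjoint sets of sites.

**Lemma 4.** *Let $V_s\in[0,1]$ be a function of $Z_s$. Let $w$ be a fixed array supported on $S\times S$, with row and column sums at most 1. With probability at least $1-2e^{-x}$,*

$$\Big|\sum_{s,t}w_{st}(V_sV_t-\mathbb EV_sV_t)\Big|\le C\sqrt{|S|x}.$$

*Proof.* Suppose first that the nonzero entries of $w$ are $\pm1$ and involve disjoint pairs or singletons of sites. The displayed Gaussian inequality and Hoeffding's lemma bound the moment generating function at $u$ by $\exp(\kappa^2u^2|S|/8)$.

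In general, $|w|$ is doubly substochastic, so $w$ is a convex combination of signed partial permutation matrices. Each of these consists of paths and cycles, and so splits into three arrays of the first kind. Convexity gives the bound $\exp(9\kappa^2u^2|S|/8)$. Apply Chernoff's inequality. ∎

With probability at least $1-1/(4N)$, the following hold for all $\theta,\theta',\vartheta\in\mathcal G$ and all directions $h$:

$$D_{\theta^*}(\hat P-P^*)\le C_d\,\varepsilon,\tag{1}$$

$$|\langle w_{\theta\theta'},\hat P-P^*\rangle|\le C\varepsilon,\tag{2}$$

$$|\langle M_\vartheta(\hat P)-M_\vartheta(P^*),\,F'(\vartheta)h\rangle|\le C\varepsilon\|h\|.\tag{3}$$

For (1), there are at most $C_dN^2$ fixed tests, each supported on two rows or two columns. Apply Lemma 4 with $x=C_d\log N$.

For (2), use $|S|=np$, $x=CN\log N$ and a union bound, noting that $N/(np)\le2/m$.

The expression in (3) is linear in $\hat P-P^*$. By Lemma 1, its coefficient array has row and column sums at most $C\|h\|$. It is also linear in $h$. The unit ball of $\|\cdot\|$ lies in the convex hull of $e^{CN\log N}$ directions of norm at most 2: take symmetrized signed partial permutation matrices for $A,B$, and sign vectors for $\tau,\nu$. The union bound used for (2) therefore proves (3).

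## C Identifiability

Write $\varrho_{st}=K_{st}/\sqrt{K_{ss}K_{tt}}$. We will use the identities

$$\varrho_{st}=\frac{\Omega_{st}}{\sqrt{\omega_s\omega_t}},\qquad \tau_i+\nu_j=\sqrt{K_{ss}/\omega_s}\ \bar\Phi^{-1}(\pi_s)\quad\text{for }s=(i,j).\tag{4}$$

On $\Theta$, Lemma 1 gives

$$|\varrho_{st}-\varrho^*_{st}|\le C|K_{st}-K^*_{st}|+C|K^*_{st}|\big(|K_{ss}-K^*_{ss}|+|K_{tt}-K^*_{tt}|\big).\tag{5}$$

**Lemma 5 (Rigidity).** *For all $\theta\in\Theta$, we have $|\theta-\theta^*|_2\le C\|F(\theta)-F(\theta^*)\|_{\rm av}$.*

*Proof.* Put $E=\|F(\theta)-F(\theta^*)\|_{\rm av}$ and $g_s=\frac12\log(\omega_s/\omega^*_s)$. The $g_s$ are bounded. By (4) and (5),

$$\sum_{s,t}\big(\Omega_{st}-\Omega^*_{st}e^{g_s+g_t}\big)^2\le CnpE^2.\tag{6}$$

Write $U\approx V$ on an index set if the mean of $(U-V)^2$ over that set is at most $CE^2$. We use four index sets:

- all sites;
- pairs $(ik,j)$ of a strong gene edge and any cell;
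- pairs $(i,jl)$ of any gene and a strong cell edge;
- rectangles $(ik,jl)$ of two strong edges.

Each has between $cnp$ and $Cnp$ elements. A pair lies in at most $\Delta$ rectangles, so relations on pairs pass to rectangles.

*A common scale.* By (6), $e^{g_{ij}+g_{kj}}\approx A_{ik}/A^*_{ik}$ on the pairs $(ik,j)$. Clip the right side to a fixed compact interval in $(0,\infty)$ containing all values of the left side, and take logarithms. This gives $g_{ij}+g_{kj}\approx u_{ik}$ for bounded numbers $u_{ik}$. Likewise $g_{ij}+g_{il}\approx v_{jl}$.

Summing $g$ over the corners of a rectangle gives $u_{ik}\approx v_{jl}$. The rectangles form a product set, so $u_{ik}\approx2b$ and $v_{jl}\approx2b$, where $2b$ is the mean of $u$. With $r_s=g_s-b$, we obtain

$$r_{ij}+r_{kj}\approx0\ \text{ on the pairs }(ik,j),\qquad r_{ij}+r_{il}\approx0\ \text{ on the pairs }(i,jl).\tag{7}$$

*Rectangles.* Define

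$$z_s=e^{-2b}\omega_s-\omega^*_s=\omega^*_s(e^{2r_s}-1)=\mu_sr_s,\qquad c\le\mu_s\le C.$$

Because $\omega_{ij}=A_{ii}+B_{jj}$, the array $z$ is a gene term plus a cell term. On rectangles, (7) therefore gives

$$0=z_{ij}-z_{kj}-z_{il}+z_{kl}\approx(\mu_{ij}+\mu_{kj}+\mu_{il}+\mu_{kl})\,r_{ij}.$$

Hence $r\approx0$ and $z\approx0$ at all four corners.

*All sites.* The difference $z_{ij}-z_{kj}$ does not depend on $j$, so it is $\approx0$ on all pairs $(ik,j)$. Together with (7), this gives $z_{ij}\approx0$ on those pairs. The same holds on the pairs $(i,jl)$. Square the identity $z_{i'j'}=z_{ij'}+z_{i'j}-z_{ij}$, and average over rectangles and sites $(i',j')$. This gives $z\approx0$ on all sites.

By normalization, the mean of $z$ is $e^{-2b}-1$. Thus $|b|\le CE$ and $g\approx0$ on all sites. Now (6) and the trace normalization give

$$n\|A-A^*\|_F^2+p\|B-B^*\|_F^2=\|\Omega-\Omega^*\|_F^2\le CnpE^2.$$

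Finally, (4) gives $\tau_i+\nu_j\approx\tau^*_i+\nu^*_j$. Since $\nu-\nu^*$ sums to zero, this bounds both threshold errors. ∎

The next lemma passes from average accuracy to accuracy at every gene and cell. When $d$ is chosen from $\gamma$, constants $C_d$ may depend on both.

**Lemma 6.** *(a) If $\vartheta\in\mathcal G$ and $|Q_{st}|\le q$ for all $s,t$, then $D_{\theta^*}(Q)\le C_dq$ and*

$$|D_\vartheta(Q)-D_{\theta^*}(Q)|\le C_d\,q\,|\vartheta-\theta^*|_2.$$

*(b) For every $\gamma>0$ there is $d$ such that, for all $\theta\in\Theta$ and $h=\theta-\theta^*$,*

$$|h|_\infty\le\gamma\|h\|+C_d\big(D_{\theta^*}(P_\theta-P^*)+|h|_2\big).$$

*Proof.* We treat averages over genes; the other axis is symmetric. Put $\bar A=I+|A^*|$ and $W=\bar A^3$. Then $W$ has bounded row sums and $W_{ii}\ge1$. Telescoping matrix powers gives, for $\theta\in\Theta$,

$$\frac1p\sum_{i,k}W_{ik}\|x_{ik}(\theta)-x^*_{ik}\|_2^2\le C_d|\theta-\theta^*|_2^2.\tag{8}$$

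For $\vartheta\in\mathcal G$, telescoping and bounded degrees also give

$$\sum_{i,k}\big|\big((I+|A_\vartheta|)^3-W\big)_{ik}\big|\le C\sum_{i,k}|(A_\vartheta-A^*)_{ik}|\le Cp\,|\vartheta-\theta^*|_2.$$

The monomials are bounded and Lipschitz on the range of the features. This proves (a).

For (b), apply Lemma 2 with an accuracy $\gamma'$ to be chosen, and put $Q=P_\theta-P^*$.

*From tests to probabilities.* Fix cells $j,l$. Give arrays indexed by $i,k$ the norm $\|U\|_W^2=p^{-1}\sum W_{ik}U_{ik}^2$. Write the $(j,l)$ block of $Q$ as $g+e$, where

$$g_{ik}=\Pi\big(x^*_{ik},y_{jl}(\theta)\big)-\Pi(x^*_{ik},y^*_{jl}).$$

Lemma 2 and (8) give $\|e\|_W\le C\gamma'\|h\|+C_d|h|_2$. The array $g$ is a polynomial in $x^*_{ik}$ with coefficients at most $C_d\|h\|$. Pairing it with $Q$ gives

$$\|g\|_W^2\le C_d\|h\|\,D_{\theta^*}(Q)+\|g\|_W\|e\|_W.$$

Let $q$ be the largest $W$-norm of a block of $Q$. The arithmetic-geometric mean inequality yields

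$$q\le C\gamma'\|h\|+C_d\big(D_{\theta^*}(Q)+|h|_2\big).\tag{9}$$

*From probabilities to $K$.* Lemma 1(c) gives $|R_{st}-R^*_{st}|\le C(|Q_{st}|+|Q_{ss}|+|Q_{tt}|)$. Hence, for all $j,l$,

$$\frac1p\sum_{i,k}W_{ik}\,\big|(R-R^*)_{(i,j),(k,l)}\big|\le Cq.\tag{10}$$

We have $K-K^*=-K(R-R^*)K^*$. Split the first factor as $K_1+K_2$, where

$$K_2=\operatorname{diag}(\sigma)\big((A-A^*)\otimes I\big)\operatorname{diag}(\sigma).$$

Entrywise, $|K_1|\le C\bar A\otimes(I+|B|)$ and $|K^*|\le C\bar A\otimes(I+|B^*|)$. Summing the $K_1$ term against $\bar A_{ik}$ therefore produces the weight $\bar A^3=W$, and (10) applies. In the $K_2$ term, each entry of row $(i,j)$ is at most $C\|(A-A^*)_{i\cdot}\|_2$, because $(R-R^*)K^*$ has bounded operator norm. Thus, for all $j,l$,

$$\frac1p\sum_{i,k}\bar A_{ik}\,\big|(K-K^*)_{(i,j),(k,l)}\big|\le C(q+|h|_2).\tag{11}$$

*From $K$ to parameters.* Let $ik$ be strong, $s=(i,j)$ and $t=(k,j)$. Then

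$$\varrho_{st}=A_{ik}\big((A_{ii}+B_{jj})(A_{kk}+B_{jj})\big)^{-1/2}.$$

Replace $A_{ik}$ by $A^*_{ik}$ and move the diagonal entries along the segment from $\theta^*$ to $\theta$. The derivative in $B_{jj}$ has constant sign and magnitude at least $c$. Therefore

$$|B_{jj}-B^*_{jj}|\le C\big(|\varrho_{st}-\varrho^*_{st}|+|A_{ik}-A^*_{ik}|+|A_{ii}-A^*_{ii}|+|A_{kk}-A^*_{kk}|\big).$$

Average over the strong gene edges, using (5) and (11). This gives $|B_{jj}-B^*_{jj}|\le C(q+|h|_2)$ for every $j$.

For each gene $i$, (4) expresses $B_{jl}$ and $\nu_j$ in terms of $\tau_i$ and quantities at the sites $(i,j),(i,l)$. Averaging over $i$ gives the same bound for their errors. The constant $C$ does not depend on $d$, so (9) with small $\gamma'$ proves (b). ∎

## D The initial list

The idea is to find logarithmically many rows, or columns, that have nearly the same law and can serve as replicates. We cannot identify them in advance, but there are only polynomially many guesses. This is exhaustive sampling in the sense of Arora et al. (1999).

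**Proposition 1.** *For every $\zeta>0$ there is $C_\zeta$ with the following property. If $m\ge C_\zeta\log N$, one can compute in time $N^{C_\zeta}$ a list $\mathcal L\subseteq\mathcal G$ that, with probability at least $1-1/(4N)$, contains some $\theta^\circ$ with $\|\theta^\circ-\theta^*\|\le\zeta$.*

*Proof.* Fix a small constant $\xi\le\eta$. Each of the finitely many union bounds below is taken with failure probability at most $1/(16N)$.

*Step 1: every edge of weight at least $\xi$ is joined by a short chain of visible correlations.* The covariance of column $j$ of $Z$ is $V=\varphi(A^*)$, where $\varphi(a)=((aI+B^*)^{-1})_{jj}$. On the interval spanned by the spectrum of $A^*$, we have $0<\varphi\le\kappa$ and $\varphi'\le-\kappa^{-2}$. Thus $A^*=\psi(V)$ for a bounded $\kappa^2$-Lipschitz function $\psi$ on $[0,\kappa]$.

A Bernstein polynomial of degree $u=u(\xi)$, with coefficients at most $C_\xi$, approximates $\psi$ within $\xi/2$. So if $i\ne k$ and $|A^*_{ik}|\ge\xi$, then $|(V^a)_{ik}|\ge c_\xi$ for some $1\le a\le u$.

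The series in Lemma 2 approximates $V$ in operator norm by a polynomial $V_0$ in $A^*$ of degree $v$. Let $U$ be the set of genes within distance $uv$ of $i$ in $G$. Setting all entries outside $U\times U$ to zero does not change $(V_0^a)_{ik}$. For large $v=v(\xi)$, it therefore changes $(V^a)_{ik}$ by at most $c_\xi/2$.

Since $|U|\le(\Delta+1)^{uv}$ and the entries of $V$ are bounded, some walk of length at most $u$ from $i$ to $k$ uses only entries of $V$ of magnitude at least $c'_\xi$. By Lemma 1(c), consecutive distinct genes on this walk have binary covariance of magnitude at least $3t$ in column $j$. Here $t=t(\xi)>0$ does not depend on $j$.

*Step 2: candidate supergraphs.* Suppose all binary covariances in one column are known within $t$. Join two genes when their estimate has magnitude at least $2t$, and then join all genes at distance at most $u$. The resulting graph $\Gamma$ contains every edge of weight at least $\xi$. Its degrees are at most $C_\xi$, by Lemma 1(c) and the bound on the Euclidean norms of the rows of $R^*$.

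To obtain such estimates, apply Lemma 2 with accuracy $t/20$, and partition the bounded range of $y^*_{jj}$ into finitely many small boxes. Among the first $C_\xi\log N$ cells there is a set $J$ lying in one box, whose size is any prescribed multiple of $\log N$. For small enough boxes, every probability $P^*_{(i,j),(k,j)}$ varies by at most $t/6$ over $j\in J$.

The set $J$ depends only on $\theta^*$. By Lemma 4 and a union bound, the averages of $Y_{ij}Y_{kj}$ over $J$ estimate all these probabilities within $t/3$. They therefore give the covariances within $t$.

Try every subset of these first cells, and discard graphs that exceed the degree bound. This produces $N^{C_\xi}$ graphs, one of which is a valid $\Gamma$.

*Step 3: replicated neighborhoods.* At least $\eta p/\Delta$ genes have a strong edge. To each such gene $i_1$, attach a tuple $(i_1,i_2,\dots,i_r)$ of distinct genes. Here $i_2$ is a strong neighbor, and the remaining members are all other genes joined to $i_1$ or $i_2$ by an edge of weight at least $\xi$. Then $r\le2\Delta$, and each gene lies in at most $(\Delta+1)^2$ tuples.

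Partition the genes into consecutive blocks of size between $b$ and $2b$, where $b=\lceil C'_\xi\log N\rceil$. Some block contains the first members of at least $\eta b/\Delta$ tuples. Sort these tuples by their length and by small boxes for all their pair features $x^*$. Lemma 2 gives a family of equal-length tuples, whose size is any prescribed multiple of $\log N$, over which each probability $P^*_{(i_a,j),(i_{a'},l)}$ varies by at most $\xi$.

This family also depends only on $\theta^*$. By Lemma 4, averaging over it estimates all these probabilities within $2\xi$, simultaneously for all $a,a',j,l$.

Every tuple lies within distance 2 of its first member in $\Gamma$. We can therefore try every candidate graph, block and family in time $N^{C_\xi}$.

*Step 4: the cell parameters.* Fix one tuple of the correct family, and let $S$ be the set of all sites in its rows. Applying $\rho$ gives an estimate $\hat R$ of $R^*_{SS}$ with entrywise error $C\xi$.

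Let $s$ lie in row $i_1$ or $i_2$, and let $v^*$ be column $s$ of $K^*$ restricted to $S$. The omitted entries have total magnitude at most $C\xi$. So $v^*$ satisfies the linear constraints

$$\|v\|_1\le C,\qquad \|\hat Rv-e_s\|_\infty\le C\xi,$$

where $e_s$ is the coordinate vector. These are of the type used by Cai et al. (2011). Any solution satisfies

$$c\|v-v^*\|_2^2\le(v-v^*)^\top R^*_{SS}(v-v^*)\le C\xi.$$

We thus know all entries of $K^*$ between sites of rows $i_1,i_2$ within $C\sqrt\xi$.

Guess $A^*_{i_1i_1},A^*_{i_2i_2},A^*_{i_1i_2}$ and $\tau^*_{i_1}$ on a grid of mesh $\xi$. By (4), $B_{jj}$ is the larger root of

$$(A_{i_1i_1}+B_{jj})(A_{i_2i_2}+B_{jj})=A_{i_1i_2}^2\big/\varrho^2_{(i_1,j),(i_2,j)}.$$

At the truth, both factors on the left and the denominator on the right are bounded away from zero. The root is therefore Lipschitz in a fixed neighborhood of the true inputs. Then (4) gives every $B_{jl}$ and $\nu_j$. Symmetrize $B$, and discard guesses for which a step is undefined. One guess estimates $(B^*,\nu^*)$ with entrywise error $C\sqrt\xi$.

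Repeat all four steps with the axes exchanged. Combine every gene candidate with every cell candidate, apply $T$, and keep the results that lie in $\Theta$. Lemma 3 completes the proof for small $\xi$. ∎

## E Proofs of Theorem 1 and Corollary 1

Let $C_T$ be the constant in Lemma 3. Fix $\gamma$ with $2C_T\gamma\le1/4$ and $(2\Delta+2)\gamma\le1/2$, and take $d$ from Lemma 6(b). From now on, $C$ absorbs $C_d$.

We work on the event that (1)–(3) and the conclusion of Proposition 1 hold. Bounds (2) and (3) are uniform over $\mathcal G$, and (1) involves only $\theta^*$. They therefore remain valid when the data are reused.

**Refinement.** Suppose $\vartheta\in\mathcal G$ and $\|\vartheta-\theta^*\|\le\delta$, where $\varepsilon\le\delta\le\delta_0$. For small $\delta_0$, the feasible set contains $\theta^*$ and lies in $\Theta$, and its image under $T$ lies in $\mathcal G$.

Evaluated at $Q=P^*$, the matrix $\Xi$ equals $E:=R^*-R_\vartheta$ up to entrywise error $C\delta^2$, by Taylor's theorem. Also

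$$K^*=K_\vartheta-K_\vartheta EK_\vartheta+K_\vartheta EK^*EK_\vartheta,$$

and the last term has operator norm at most $C\delta^2$. Since $K_\vartheta$ has bounded row sums, Lemma 1(b) shows that every entry of $M_\vartheta(P^*)-F^{\rm lin}(\theta^*)$ is at most $C\delta^2$ in absolute value.

Put $V=F'(\vartheta)(\tilde\theta-\theta^*)$. Its entries have total magnitude at most $C\delta np$. Comparing $\tilde\theta$ with $\theta^*$ in Step 3(a) and using (3),

$$\|V\|_{\rm av}^2\le2\big\langle M_\vartheta(\hat P)-F^{\rm lin}(\theta^*),V\big\rangle+\varepsilon^2\le Cu^2,\qquad u:=\sqrt{\delta^3+\varepsilon\delta}.$$

Note that $1/N$, $\varepsilon$ and $\delta^2$ are all at most $u$. The Taylor remainders of $F$ have norm $\|\cdot\|_{\rm av}$ at most $C\delta^2$. Lemmas 5 and 3 thus give

$$|\tilde\theta-\theta^*|_2+|T\tilde\theta-\theta^*|_2\le Cu.$$

On the feasible set, $P^{\rm lin}$ and $P$ differ entrywise by at most $C\delta^2$. By (1) and Lemma 6(a), the objective of Step 3(b) is at most $Cu$ at $\theta^*$, and hence also at $\bar\theta$. The same facts and the triangle inequality then give

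$$D_{\theta^*}(P_{\bar\theta}-P^*)+|\bar\theta-\theta^*|_2\le Cu.$$

Since $\|\bar\theta-\theta^*\|\le2\delta$, Lemma 6(b) and Lemma 3 yield

$$\|T\bar\theta-\theta^*\|\le\frac\delta4+C\delta\sqrt{\delta+\varepsilon/\delta}.$$

Fix $\delta_0$ small and $C_1$ large. The right side is then at most $\delta/2$ whenever $C_1\varepsilon\le\delta\le\delta_0$.

**Selection.** Both terms of the objective in Step 2 are nonnegative, since $w_{\theta\theta}=0$. By (1), (2) and Lemma 6(a), the objective is at most $C(\zeta+\varepsilon)$ at $\theta^\circ$. The same bound holds for each term at the minimizer $\vartheta$. With $w=w_{\vartheta\theta^\circ}$, (2) gives

$$\|w\|_{\rm av}^2=\langle w,P_{\theta^\circ}-P_\vartheta\rangle\le\langle w,\hat P-P_\vartheta\rangle+C(\zeta+\varepsilon)\le C(\zeta+\varepsilon).$$

The matrix $K_\vartheta-K_{\theta^\circ}=-K_\vartheta(R_\vartheta-R_{\theta^\circ})K_{\theta^\circ}$ is supported on pairs at distance at most 1 in the graph defining $w$. Each such entry involves only correlations at distance at most 3. Bounded degrees and Lemma 1(c) therefore give

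$$\|F(\vartheta)-F(\theta^\circ)\|_{\rm av}\le C\|w\|_{\rm av}.$$

Also $\|F(\theta^\circ)-F(\theta^*)\|_{\rm av}\le C\zeta$. By Lemma 5, followed by (1) and Lemma 6(a),

$$|\vartheta-\theta^*|_2+D_{\theta^*}(P_\vartheta-P^*)\le C\sqrt{\zeta+\varepsilon}.$$

Bounded degrees give $\|\vartheta-\theta^*\|\le(2\Delta+2)|\vartheta-\theta^*|_\infty$. Lemma 6(b) and the choice of $\gamma$ now give $\|\vartheta-\theta^*\|\le C\sqrt{\zeta+\varepsilon}$. This is at most $\delta_0$ if $\zeta$ is a small constant and $m\ge C\log N$.

By induction, the loop ends with $\|\hat\theta-\theta^*\|\le C_1\varepsilon$. There are $O(\log N)$ iterations, the list has size $N^C$, and every matrix and convex program has polynomial size. This proves Theorem 1. ∎

**Proof of Corollary 1.** Define $\tau_i$ by $n^{-1}\sum_j\Pr(Z_{ij}-\nu_j>\tau_i)=1/2$, so that $|\tau_i|\le\lambda$. As a function of the threshold, this average has slope at most $-c$ near $\tau_i$. Apply Lemma 4 at the thresholds $\tau_i\pm C\varepsilon$. With probability at least $1-1/(4N)$, the sample median of $(Z_{ij}-\nu_j)_j$ is within $C\varepsilon$ of $\tau_i$ for every $i$.

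On this event, the median split $Y'$ satisfies

$$|Y'_{ij}-Y_{ij}|\le U_{ij}:=\mathbf 1\{|Z_{ij}-\tau_i-\nu_j|\le C\varepsilon\},\qquad \mathbb EU_{ij}\le C\varepsilon.$$

Replacing $Y$ by $Y'$ changes a sum in Lemma 4 by at most $2\sum_{s\in S}U_s$. By the same lemma, this is at most $C(|S|\varepsilon+\sqrt{|S|x})$ with probability at least $1-2e^{-x}$. Every normalized deviation used above thus gains only a constant factor and a term $O(\varepsilon)$, and the proof of Theorem 1 applies to $Y'$. ∎

## F Lower bounds and counterexamples

**Proof of Theorem 2.** By symmetry, suppose $n\ge p$. Set all thresholds to zero. Let $A$ and $B$ have diagonal $1/2$ and entries $1/8$ on the edges $\{2a-1,2a\}$.

Form $\lfloor(n-1)/2\rfloor$ alternatives, each adding one cell edge $\{2a,2a+1\}$ of weight $\alpha$. All are normalized and have spectrum in $[5/8,11/8]$, so they satisfy the assumptions. Each changes $\Omega$ by a matrix of squared Frobenius norm $2p\alpha^2$. Its Kullback–Leibler divergence from the base model is therefore at most $Cp\alpha^2$.

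If $\alpha\le c\varepsilon$, Fano's inequality shows that every test among the alternatives errs with probability at least $1/2$ on one of them. The alternatives have distinct graphs and are at entrywise distance $\alpha$. ∎

The last two proofs use zero thresholds. The signs of two centered Gaussian variables with correlation $r$ then have correlation $(2/\pi)\arcsin r$.

**Proof of Theorem 3.** Divide the genes into triples and the cells into pairs. Give each triple the block $S^{-1/2}VS^{-1/2}$, where $V$ is symmetric and $S$ is positive diagonal. Give each pair the block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. After rescaling genes, which preserves signs, each $3\times2$ block of $Z$ has precision $\left(\begin{smallmatrix}V&S\\S&V\end{smallmatrix}\right)$. Different blocks are independent.

The expected tables for rows depend only on $U=V-SV^{-1}S$. Those for columns depend only on

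$$\chi=\sum_{i=1}^3\arcsin\frac{(V^{-1}SU^{-1})_{ii}}{(U^{-1})_{ii}}.$$

For the first model, fix a positive definite $V$ whose graph is the path 1–2–3, and take $S=sI$ with $s$ small. Put $W=V^{-1}$, so that $W_{13}\ne0$, and put $b_k=\sum_iW_{ik}^2/W_{ii}>0$. Then

$$\chi=s(b_1+b_2+b_3)+O(s^3).$$

For the second model, take $S'=us\operatorname{diag}(1,2,1)$ with $u\in[1/2,1]$. The implicit function theorem gives a symmetric $V'=V+O(s^2)$, continuous in $u$, with $V'-S'V'^{-1}S'=U$. Then

$$\chi'=us(b_1+2b_2+b_3)+O(s^3).$$

For small $s$, the intermediate value theorem gives a $u$ with $\chi'=\chi$, and this $u$ stays bounded away from 1. The two models then have the same expected tables. However,

$$V'_{13}=(u^2-1)s^2W_{13}+O(s^4)\ne0.$$

The first gene graph consists of paths and the second of triangles. Fixing one small $s$ gives constants independent of $n,p$. ∎

**Proof of Theorem 4.** Let $B$ have entries $-1/4$ on the path 1–2–3 and zeros elsewhere. Let $A$ be diagonal, with entries drawn independently and uniformly from $\{1,1+h\}$ for a small fixed $h>0$. Every realization satisfies Assumptions 1–4, with $H$ the path.

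In each row, the first three latent variables have correlations $R_{12}=R_{23}=\sin t$ and $R_{13}=\sin^2t$. Here $t$ takes two distinct values in $(0,\pi/2)$. All other entries of $Y$ are independent fair bits.

The function $\psi(t)=\arcsin(\sin^2t)$ is strictly convex on this interval, since $\psi'(t)=2\sin t/\sqrt{1+\sin^2t}$ is increasing. Define a symmetric matrix with unit diagonal by

$$\bar R_{12}=\bar R_{23}=\sin\mathbb Et,\qquad \bar R_{13}=\sin\mathbb E\psi(t).$$

Jensen's inequality gives $\bar R_{13}>\bar R_{12}\bar R_{23}$. For small $h$, the matrix $\bar R$ is positive definite and its inverse has no zero entries.

Consider the second model $A'=0$, $B'=\operatorname{diag}(\bar R^{-1},I)$, whose cell graph is a triangle. A law on three signs that is invariant under flipping all of them is determined by its three pairwise correlations. So $Y$ has exactly the same law under this model as under the mixture of path models. No estimator can succeed with probability above $1/2$ on all of them. ∎
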